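# Minimax-Optimal Bounds on Recourse Invalidation Under Model Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

A recourse tells a rejected applicant what to change, but it may stop working once the model is updated. We determine how accurately this risk can be bounded from $n$ calibration samples. The update is an arbitrary known rule applied to $m$ future samples, whose likelihood ratio to the present data lies in a band of width $\kappa$. These samples may follow one shifted distribution or drift adaptively. Put
$$\varepsilon^2=\frac{m\,(\kappa^2m+\log(2/\delta))}{n}.\tag{1}$$
We prove two results. 1) We construct a bound that, with probability $1-\delta$, lies between the exact worst-case invalidation rate $R$ and $R+O(\varepsilon\sqrt R+\varepsilon^2)$, for every model class, dimension and data distribution. 2) No valid bound has a smaller worst-case excess, up to constants, at any rate between $\varepsilon^2$ and a constant. Together they give the optimal calibration size for issuing recourses at a user-specified invalidation rate.

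## 1 Introduction

A lender that rejects an application can often name a change, such as repaying part of a debt, that would reverse the decision (Wachter et al., 2017; Ustun et al., 2019). The change takes time, and meanwhile the lender updates its model on new customers. The applicant needs to know how likely the advice is to fail.

The paper *Robust Algorithmic Recourse Design Under Model Shifts*, cited here as RARD, calls this probability the recourse invalidation rate. Its Theorems 9 and 10 bound the rate using a calibration fold and bounds on a likelihood ratio, assuming that the score changes by at most $\tau$ everywhere. It leaves two challenges open: 1) covering more general model shifts, and 2) making the bounds tight.

For the first challenge, we let the model be updated by any known rule, including retraining from scratch or online learning. Scores may then move by any amount. The assumption of RARD is the case of the rule that does nothing.

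For the second, we estimate the exact worst-case rate and prove that our error has the optimal order jointly in $n$, $m$, $\kappa$, $\delta$ and the rate itself. Data shifts of size $\kappa\lesssim m^{-1/2}$ cost only a constant factor in calibration data. Shifts of constant size make the requirement quadratic in $m$. We also show that the two theorems of RARD fail as stated for a fixed recourse, and that the setting in which their argument applies is our case $m=1$.

## 2 Background and Related Work

Standard tools are collected in Appendix A, and the proofs are in Appendix B.

**Robust recourse:** Upadhyay et al. (2021), Bui et al. (2022) and Turbal et al. (2026) place an uncertainty set on the model parameters or their law. Such certificates need not say anything about retraining (Kostrzewa & Zięba, 2026). Hamman et al. (2023) obtain probabilistic guarantees for Lipschitz models and unbiased changes. Marzari et al. (2024) and Stępka et al. (2024) sample future models from a given distribution. Under an unknown data shift, that distribution is unavailable.

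**Inference under bounded likelihood ratios:** The identification set and the robust conformal quantile used in RARD appear in Jin et al. (2023), who also give a sharp procedure for one test point. This corresponds to $m=1$. Treating a whole batch as one test point raises the likelihood ratio bounds to the power $m$. Without shift, Luo & Barber (2024) show that black-box evaluation of a learning algorithm already requires $n\gg m$.

**Optimization over a sample:** The closest general result is that of Blanc & Valiant (2025). For corruptions of bounded degree, including deletions, they show that $O(m^4/\epsilon^4)$ samples suffice to match the worst-case acceptance probability of an $m$-sample algorithm within $\epsilon$. The analogous sampling problem for dense constraint satisfaction was recently solved with $O(\epsilon^{-2})$ samples, for Max-Cut (Bender & Krauthgamer, 2026; He, 2026) and for fixed arity (Bei & Wu, 2026). Bernasconi et al. (2026) treat large arity. Like Bender and Krauthgamer, we reduce a comparison of optima to a comparison of linear programs. Our main additional step uses the lower bound on the likelihood ratio to gain a factor $m$ in variance. It does not apply to deletions, where that lower bound is zero.

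Our drift estimator is a sampled robust dynamic program (Iyengar, 2005; Kearns et al., 2002). Its analysis adapts the total-variance idea of Azar et al. (2013).

## 3 Problem Formulation

The current classifier is $f(x)=\mathbf 1\{h(x)\ge\eta\}$, with $h:\mathcal X\to[0,1]$ and $\eta>0$. We condition on its training fold. The calibration fold consists of independent samples $Z_1,\dots,Z_n$ from an unknown law $P$ on a standard Borel space $\mathcal Z$. We write $Pg=\int g\,dP$.

A recourse $x^{\rm CF}$ with $f(x^{\rm CF})=1$ is fixed. The future score $h'$ and the future data are independent of the calibration fold. The invalidation rate is
$$r_{\rm ivd}(x^{\rm CF})=\mathbb P\big(h'(x^{\rm CF})<\eta\big).$$

**Assumption 1.** A known measurable rule $\mathcal T$ maps the future samples $Z_1',\dots,Z_m'$ to a scoring function. It may use the training fold and an independent random seed. For a known $\tau\ge0$,
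$$|h'(x)-\mathcal T(Z_1',\dots,Z_m')(x)|\le\tau\qquad\text{for all }x.$$

*Remark.* The choice $\mathcal T\equiv h$ gives Assumption 2 of RARD. We require no stability, smoothness or symmetry of $\mathcal T$.

**Definition 2.** Let $\Gamma\ge2$ and $0<\kappa\le\Gamma$. Known measurable functions $L,U:\mathcal Z\to[1/\Gamma,\Gamma]$ form a *band of width $\kappa$* if $1-L$ and $U-1$ take values in $[\kappa/\Gamma,\kappa]$. Put
$$\mathcal V=\{v:L\le v\le U,\ Pv=1\},\qquad \mathcal P=\{vP:v\in\mathcal V\}.$$
Under a *fixed shift*, the $Z_j'$ are independent with a common law in $\mathcal P$. Under *drift*, the conditional law of each $Z_j'$ given its predecessors lies in $\mathcal P$.

Examples are the band $[1-\kappa,1+\kappa]$ with $\kappa\le1/2$, and the band $[1/\Gamma,\Gamma]$. Drift allows the population to react to earlier data.

**Definition 3.** Let $\phi(z_1,\dots,z_m)$ be the probability over the seed that $\mathcal T(z_1,\dots,z_m)(x^{\rm CF})<\eta+\tau$. The *worst-case invalidation rate* is
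$$R=R(x^{\rm CF})=\sup\ \mathbb E\,\phi(Z_1',\dots,Z_m'),$$
where the supremum runs over all fixed shifts or all drifts, according to the model chosen.

*Remark.* Assumption 1 gives $r_{\rm ivd}\le\mathbb E\phi$, with equality when $h'=\max\{\mathcal T-\tau,0\}$. Thus $R$ is the best bound available to someone who knows $P$.

We ask two questions. 1) How close to $R$ can a valid bound computed from the calibration fold be? 2) How much calibration data is needed to issue recourses at a requested rate?

## 4 Recourse Invalidation Estimation for a Given Recourse

We first explain why knowledge of the update is needed.

**Proposition 4.** *There is an instance satisfying Assumption 2 of RARD, with $\tau<2\eta-1$ and no change in the score distribution, in which $r_{\rm ivd}(x^{\rm CF})=1$, while the bounds of its Theorems 9 and 10 converge to $1/2$ and $3/8$.*

The argument of RARD treats the score of the recourse as a draw from the shifted score distribution, which a fixed recourse need not be. Under its Assumption 2 alone, Definition 3 gives the exact answer $R=\mathbf 1\{h(x^{\rm CF})<\eta+\tau\}$.

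Our estimators run the update rule on calibration samples, weighted as unfavorably as the band permits. For a list of $k$ points, define
$$\mathcal W=\Big\{w\in\mathbb R^k:L(z_i)\le w_i\le U(z_i),\ \sum_iw_i=k\Big\},\qquad \hat H(g)=\max_{w\in\mathcal W}\frac1k\sum_iw_ig_i .$$
When $g$ is a function, $g_i$ means $g(z_i)$. Assume $n\ge2m$.

For a **fixed shift**, take $\mathcal W$ on the whole calibration fold and set
$$\hat R=\max_{w\in\mathcal W}\ \frac{(n-m)!}{n!}\sum_{i_1,\dots,i_m\ \rm distinct}w_{i_1}\cdots w_{i_m}\,\phi(Z_{i_1},\dots,Z_{i_m}).\tag{2}$$

For **drift**, take $m$ disjoint blocks of $b=\lfloor n/m\rfloor$ samples, and let $\hat H_j$ be the operator of block $j$. Set
$$\hat V_m=\phi,\qquad \hat V_{j-1}(y)=\hat H_j\big(\hat V_j(y,\cdot)\big)\quad(y\in\mathcal Z^{j-1}),\qquad \hat R=\hat V_0.\tag{3}$$

The next two propositions hold for every $P$, every measurable $\phi:\mathcal Z^m\to[0,1]$, and all fixed $\alpha\in(0,1]$ and $\delta\in(0,1)$. Here $\varepsilon$ is given by (1), and $C$ denotes constants depending only on $\Gamma$.

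**Proposition 5.** *In the fixed-shift model, the estimator (2) satisfies $|\hat R-R|\le C(\alpha R+\varepsilon^2/\alpha)$ with probability at least $1-\delta$.*

**Proposition 6.** *In the drift model, the estimator (3) satisfies the same inequality with probability at least $1-\delta$.*

These yield our main bound.

**Theorem 7.** *There is a constant $C_\Gamma$ such that, in either model, $r_u=(\sqrt{\hat R}+C_\Gamma\varepsilon)^2$ satisfies, with probability at least $1-\delta$,*
$$r_{\rm ivd}(x^{\rm CF})\ \le\ R\ \le\ r_u\ \le\ \big(\sqrt R+2C_\Gamma\varepsilon\big)^2 .$$

No other method achieves a better order.

**Theorem 8.** *Let $L,U$ be constants forming a band of width $\kappa$, and take either model. There is $c_\Gamma>0$ such that the following holds for all $m,n\ge1$, $\delta\le1/4$ and $0<r\le c_\Gamma$. There exist an update rule, a recourse, and a finitely supported law $P_0$ with $R=r$, such that every statistic $\hat r$ of the calibration fold satisfying $\mathbb P(\hat r\ge R)\ge1-\delta$ under all laws $P$ has*
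$$\mathbb P_{P_0}\Big(\hat r\ge r+\min\{r,\ c_\Gamma\,\varepsilon\sqrt r\}\Big)\ge\frac14 .$$

*Remark.* For $\varepsilon^2\le r\le c_\Gamma$, both theorems give an excess of order $\varepsilon\sqrt r$. The hard rule changes the score by an arbitrarily small amount, and its finite sample space embeds in one real feature. Hence neither low dimension nor Assumption 2 of RARD improves the worst-case rate.

To compare with RARD on its own terms, suppose that $\tau<2\eta-1$ and that the future nonconformity score $S$ of the recourse really is drawn from a law in $\mathcal P$. Invalidation is then the event $E=\{S>1-\eta\}$, so $m=1$ and $\phi=\mathbf 1_E$. Put $A=P(U\mathbf 1_E)$ and $B=P(L\mathbf 1_{E^c})$. Our bound converges to $R=\min\{A,1-B\}$, which no valid bound can undercut. With the same $L,U$, the bound in Theorem 9 of RARD converges to
$$\frac{A}{A+B}=\frac{B}{A+B}\,A+\frac{A}{A+B}\,(1-B)\ \ge\ R .$$
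For the band $[1/2,2]$ and $P(E)=0.1$, the two limits are $0.20$ and about $0.31$. Sharpness for one test point is due to Jin et al. (2023). Theorems 7 and 8 give the sharp value and the optimal error for every $m$.

## 5 Recourse Generation with Invalidation Rate Constraint

Let $\mathcal A$ be a finite set of actionable points accepted by $f$, chosen without the calibration fold. A user at $x_0$ has cost $c(x_0,\cdot)$ and requests invalidation rate at most $\gamma$.

**Algorithm 1** (certified recourse)

1. For each $x\in\mathcal A$, compute $r_u(x)$ with $\delta/|\mathcal A|$ in place of $\delta$.
2. Return the cheapest $x$ with $r_u(x)\le\gamma$, or abstain if there is none.

**Corollary 9.** *Let $\varepsilon_{\mathcal A}$ be (1) with $\delta/|\mathcal A|$ in place of $\delta$. With probability at least $1-\delta$, the following hold simultaneously for all costs and all $\gamma$.*

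1. *Any returned recourse has invalidation rate at most $\gamma$.*
2. *If $x\in\mathcal A$ satisfies $\sqrt{R(x)}+2C_\Gamma\varepsilon_{\mathcal A}\le\sqrt\gamma$, the algorithm returns a recourse of cost at most $c(x_0,x)$.*

*Moreover, consider one candidate and a constant band, with $\gamma\le c_\Gamma$, $0<\beta\le1/3$ and $\delta<1/4$. For a bound valid at level $1-\delta$ to certify $\gamma$ with probability $1-\delta$ whenever $R\le(1-\beta)\gamma$, the necessary and sufficient calibration size, in the worst case over update rules, is*
$$n=\Theta_\Gamma\!\left(\frac{m\,(\kappa^2m+\log(2/\delta))}{\beta^2\gamma}\right).$$

## 6 Conclusion

We have found the optimal accuracy of distribution-free invalidation bounds for arbitrary update rules, under both fixed shift and drift. The results are statistical, and we have not optimized the constants or run experiments. They require access to the update rule and a band satisfying Definition 2. Direct evaluation of (2) or (3) takes time at least exponential in $m$. For a deterministic online rule with $M$ internal states, however, (3) needs only $Mn$ state transitions and $Mm$ sorts. Efficient evaluation for broader classes of rules remains open.

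# A Preliminaries

The constant $C$ may change from line to line. All suprema below can be restricted to countable dense subsets, so they are measurable.

Maclaurin's inequality states that if $x_1,\dots,x_n\ge0$ have mean $\bar x$ and $J$ is a uniform $k$-subset of indices, then $\mathbb E\prod_{j\in J}x_j\le\bar x^k$. Also, since $e^u\le1+u+u^2$ for $|u|\le1$, independent centered variables with $|\lambda X_i|\le1$ satisfy
$$\mathbb E\exp\Big(\lambda\sum_iX_i\Big)\le\exp\Big(\lambda^2\sum_i\mathbb EX_i^2\Big).\tag{4}$$

The following three lemmas are forms of known results: the duality of Rockafellar & Uryasev (2000), the Donsker–Varadhan change of measure, and the contraction principle of Ledoux & Talagrand (1991).

Put $H(g)=\sup_{v\in\mathcal V}P(vg)$ and
$$\ell_z(u)=(U(z)-1)u_++(1-L(z))u_-.$$
The function $\ell_z$ is $\kappa$-Lipschitz, and $\kappa|u|/\Gamma\le\ell_z(u)\le\kappa|u|$. We write $\ell(g)$ for $z\mapsto\ell_z(g(z))$.

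**Lemma 10.** *For bounded $g$, the supremum $H(g)$ is attained and equals $Pg+\min_\theta P\ell(g-\theta)$. Every minimizer has $|\theta|\le2\Gamma P|g|$. The same holds for $\hat H$ with empirical averages.*

*Proof.* For $v\in\mathcal V$,
$$P(vg)=Pg+P[(v-1)(g-\theta)]\le Pg+P\ell(g-\theta).$$
Since $PL<1<PU$, there is a $\theta$ for which some $v\in\mathcal V$ equals $U$ on $\{g>\theta\}$ and $L$ on $\{g<\theta\}$. This pair gives equality. At a minimizer, $(\kappa/\Gamma)(|\theta|-P|g|)\le P\ell(g-\theta)\le P\ell(g)\le\kappa P|g|$. For $\hat H$, apply this to the uniform law on the indices. ∎

**Lemma 11.** *Let $\pi$ be a probability measure, $K\ge0$, and $W\ge0$ with $\pi W\le1$ and $\pi W^2\le e^K$. For bounded $X$,*
$$\pi(WX)\le K+1+\log_+\pi e^X.$$

*Proof.* We may assume $a=\pi W>0$. By Jensen and Cauchy–Schwarz,
$$\pi(WX)\le2a\log\frac{\pi(We^{X/2})}{a}\le a\log(\pi W^2\cdot\pi e^X)+2a\log\frac1a .$$
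The last term is at most $2/e$. ∎

**Lemma 12.** *Let $\xi_i$ be independent uniform signs, and let $\varphi_i$ be $1$-Lipschitz with $\varphi_i(0)=0$. For real functions $B,u_i$ on any set, with the suprema finite,*
$$\mathbb E\exp\sup\Big[B+\sum_i\xi_i\varphi_i(u_i)\Big]\le\mathbb E\exp\sup\Big[B+\sum_i\xi_iu_i\Big].$$

*Proof.* By conditioning, it suffices to treat one sign. Let $X_\pm=\sup(B\pm u)$. For two points with values $(B,u)$ and $(B',u')$, put $x=B+\varphi(u)$ and $y=B'-\varphi(u')$. Then
$$x+y\le B+B'+|u-u'|\le X_++X_-,\qquad\max(x,y)\le\max(X_+,X_-).$$
As the exponential is convex and increasing, $e^x+e^y\le e^{X_+}+e^{X_-}$. Take suprema over the two points. ∎

# B Proofs

## B.1 Proof of Proposition 4

We use the notation of RARD. Take $\eta=3/4$ and $\tau=1/10$. Let $X$ be uniform on $[0,1]$, and let $Y$ be an independent Bernoulli$(4/5)$ label. Let $h$ be smooth and equal to $4/5$ on $[0,2]$, and take $x^{\rm CF}=2$. Obtain $h'$ by subtracting a narrow smooth bump of height $1/10$ at $2$. Then $h'(2)<\eta$, so $r_{\rm ivd}=1$.

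Under both models, the nonconformity score is $1/5$ with probability $4/5$, and $4/5$ otherwise. The likelihood ratio is therefore $1$. The construction of RARD, with its suggested parameter $\min_s\hat p(s)$, gives $\hat U=1$ and $\hat L\le1$, so $\hat\Delta_F=\hat\Delta_E=0$. As both folds grow, $\hat L(1/5)\to1/4$ and $\hat L(4/5)\to1$. Hence $\hat F(k_1^*)\to1/2$ and $\hat E(k_2^*)\to4/5$. The two bounds tend to $1/2$ and $1-\frac{1/2}{4/5}=3/8$. ∎

## B.2 Proof of Proposition 5

Averaging $\phi$ over permutations of its arguments changes neither $R$ nor $\hat R$, so assume that $\phi$ is symmetric. For $t\in[0,1]$, $w\in\mathcal W$ and $v\in\mathcal V$, define
$$\mu_i=t\,w_i\delta_{Z_i}+(1-t)\,vP,\qquad\Psi=\binom nm^{-1}\sum_{|I|=m}\int\phi\ d\bigotimes_{i\in I}\mu_i,\qquad F(t)=\sup_{w,v}\Psi .$$
The function $F$ is Lipschitz, with $F(0)=R$ and $F(1)=\hat R$.

Put $k=m-1$, let $J$ be a uniform $k$-subset of $[n]$, and set
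$$a_i=\frac{n}{n-k}\mathbf 1\{i\notin J\},\qquad G_J(z)=\int\phi(z,\cdot)\ d\bigotimes_{j\in J}\mu_j,\qquad g=\mathbb E_JG_J,\qquad g_i=\mathbb E_J[a_iG_J].$$
Then $a_i\le2$ and $\frac1n\sum_ia_i=1$, so $\frac1n\sum_ig_i=g$. The derivative of $\Psi$ as $(\mu_i)$ moves in direction $(\nu_i)$ is $\frac mn\sum_i\int g_i\,d\nu_i$. Define
$$\Delta=\hat H\big((g_i(Z_i))_{i\le n}\big)-H(g).$$

**Lemma 13.** *For fixed $t\in(0,1)$ and $\lambda\in(0,1]$, there is a random variable $Y\ge0$ with $\mathbb Ee^Y\le6$ such that, for all $w$ and $v$,*
$$|\Delta|\le\frac{C\lambda\Psi}{m(1-t)}+\frac{C(1+\kappa^2m+Y)}{\lambda n}.$$

We prove the lemma in B.3. Let $w'$ and $v'$ attain the two maxima in $\Delta$. By convexity of $\mathcal W$, a step of length $u$ in direction $\nu_i=w_i'\delta_{Z_i}-vP$ gives measures admissible at time $t+u$. The derivative of $\Psi$ in this direction is at least $m\Delta$. Likewise, the direction $\nu_i=v'P-w_i\delta_{Z_i}$ gives measures admissible at time $t-u$, with derivative at least $-m\Delta$. Thus
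$$F(t\pm u)\ge\Psi-um|\Delta|-O(u^2),$$
where the remainder is uniform in $w$ and $v$.

Apply Lemma 13 with $\lambda=\alpha\sqrt{1-t}$, and call the resulting variable $Y_t$. Its construction is jointly measurable in $t$ and the sample. Taking the supremum over $w,v$ and letting $u\downarrow0$ gives, for almost every $t$,
$$|F'(t)|\le\frac{C}{\sqrt{1-t}}\Big[\alpha F(t)+\frac{m}{\alpha n}(1+\kappa^2m+Y_t)\Big].$$
Put $\bar Y=\int_0^1\frac{Y_t}{2\sqrt{1-t}}\,dt$. Jensen's inequality gives $\mathbb Ee^{\bar Y}\le6$, so $\bar Y\le\log(6/\delta)$ with probability at least $1-\delta$. On this event, Grönwall's inequality in both time directions yields
$$\hat R\le e^{C\alpha}(R+C\varepsilon^2/\alpha),\qquad R\le e^{C\alpha}(\hat R+C\varepsilon^2/\alpha).$$
Since $\alpha\le1$, the proposition follows. ∎

## B.3 Proof of Lemma 13

**Step 1: a reference measure.** Put $p=(1-t)/\Gamma$ and $\tilde v=(v-1/\Gamma)/(1-1/\Gamma)$. Then $\tilde v\ge0$, $P\tilde v=1$, $|\tilde v-1|\le2\kappa$, and
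$$\mu_j=t\,w_j\delta_{Z_j}+pP+(1-t-p)\,\tilde vP .$$
A *pattern* $\omega$ consists of a uniform $k$-set $J$ and an independent type for each $j\in J$:

- *data*, with probability $t$;
- *blank*, with probability $p$;
- *fresh* otherwise, together with a point $y_j\sim P$.

Its law $\pi$ does not depend on the sample, $w$ or $v$. Obtain $\phi_\omega(z)$ from $\phi(z,\cdot)$ by inserting $Z_j$ at data indices, inserting $y_j$ at fresh indices, and integrating blank indices against $P$. With
$$W(\omega)=\prod_{j\ \rm data}w_j\prod_{j\ \rm fresh}\tilde v(y_j),$$
we have $G_J=\pi[W\phi_\omega\mid J]$. The average of the $w_j^2$ is at most $1+\kappa^2$, and $P\tilde v^2\le1+4\kappa^2$. Maclaurin's inequality therefore gives
$$\pi W\le1,\qquad\pi W^2\le e^{4\kappa^2m}.\tag{5}$$

Write $\phi_\omega=M_\omega+\psi_\omega$ with $M_\omega=P\phi_\omega$. Correspondingly, $g=M+\psi$ and $g_i=M_i+\psi_i$, where
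$$M=\pi[WM_\omega],\quad M_i=\pi[Wa_iM_\omega],\quad\psi=\pi[W\psi_\omega],\quad\psi_i=\pi[Wa_i\psi_\omega].$$
Put $\sigma^2=\pi[W\,P\psi_\omega^2]$.

**Step 2: blanks reduce the variance.** Suppose $\omega$ has $B$ blanks. As a function of $z$ and the blank arguments, $\phi$ is symmetric, takes values in $[0,1]$, and has mean $M_\omega$ under $P^{B+1}$. Its $B+1$ centered one-variable projections are orthogonal copies of $\psi_\omega$. Hence $(B+1)P\psi_\omega^2\le M_\omega$.

Now expand $\Psi$ by types on each $m$-set $I$. Discard the terms without a blank, and divide every other term equally among its blank indices $i$. For a uniform pair $(I,i)$ with $i\in I$, the set $I\setminus\{i\}$ is uniform. Consequently
$$\Psi\ \ge\ mp\ \pi\Big[\frac{WM_\omega}{B+1}\Big]\ \ge\ mp\,\sigma^2.\tag{6}$$

**Step 3: linear terms.** Let
$$S_\omega=\sum_{i\notin J}\psi_\omega(Z_i),\qquad T_\omega=\sum_{i\notin J}\psi_\omega(Z_i)^2 .$$
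For fixed $\omega$, the function $\psi_\omega$ depends on the sample only through $(Z_j)_{j\in J}$, and $|\psi_\omega|\le1$. Conditioning on these points and using (4), each of the three variables
$$\exp(\pm\lambda S_\omega-\lambda^2nP\psi_\omega^2),\qquad\exp(T_\omega-2nP\psi_\omega^2)$$
has expectation at most $1$. Let $Y_1$ be $\log_+$ of the $\pi$-integral of their sum, so that $\mathbb Ee^{Y_1}\le4$. Put $K_1=4\kappa^2m+1+Y_1$. By (5) and Lemma 11, for all $w,v$,
$$|\pi(WS)|\le\lambda n\sigma^2+K_1/\lambda,\qquad\pi(WT)\le2n\sigma^2+K_1.\tag{7}$$

**Step 4: dependence on the omitted index.** Let $\zeta_i=\operatorname{sign}(M_i-M)$, with average $\bar\zeta$, and put $X=\sum_{j\in J}(\zeta_j-\bar\zeta)$. Then $\frac1n\sum_i\zeta_i(a_i-1)=-X/(n-k)$. Maclaurin's inequality and Hoeffding's lemma give $\pi e^{\kappa|X|}\le2e^{\kappa^2m/2}$. By Lemma 11,
$$\frac\kappa n\sum_i|M_i-M|\le\frac2n\,\pi(W\kappa|X|)\le\frac{C(1+\kappa^2m)}n.\tag{8}$$
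The $M_i$ have average $M$, so every $w'\in\mathcal W$ satisfies
$$\frac1n\sum_iw_i'M_i-M=\frac1n\sum_i(w_i'-1)(M_i-M).$$
Replacing each $M_i$ by $M$ inside $\hat H$ therefore costs at most (8).

Next, $\frac1n\sum_i|a_i-1|=2k/n$ and $\pi[WP|\psi_\omega|]\le\sigma$. Hence
$$\frac\kappa n\sum_iP|\psi_i-\psi|\le\frac{2\kappa m\sigma}{n}\le\lambda\sigma^2+\frac{\kappa^2m}{\lambda n}.\tag{9}$$

Define
$$D(\theta)=\sum_i\big[\ell_{Z_i}(\psi_i(Z_i)-\theta)-P\ell(\psi_i-\theta)\big].$$
Apply Lemma 10 to $\hat H((\psi_i(Z_i))_i)$ and $H(\psi)$, with minimizers $\theta_1$ and $\theta_2$. The linear terms are $\pi(WS)/(n-k)$ and $0$. The two minima differ by at most the larger discrepancy of their objectives at $\theta_1,\theta_2$. So (7)–(9) give
$$|\Delta|\le C\lambda\sigma^2+\frac{CK_1}{\lambda n}+\frac1n\max_{l=1,2}|D(\theta_l)|.\tag{10}$$
By Cauchy–Schwarz, $\sum_i\psi_i(Z_i)^2\le4\pi(WT)$ and $P\psi^2\le\sigma^2$. Lemma 10 and (7) then give
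$$n\theta_l^2\le C(n\sigma^2+K_1).\tag{11}$$

**Step 5: the nonlinear term.** Put $\beta=\lambda/\kappa$ and
$$Y_2=\sup_{w,v,\theta}\Big\{\frac\beta\kappa|D(\theta)|-8\beta^2\big(\pi(WT)+n\sigma^2+2n\theta^2\big)\Big\}.$$
We claim that $\mathbb Ee^{Y_2}\le e^{C_1m}$, with $C_1$ depending only on $\Gamma$. It suffices to treat each sign of $D$ separately, so let $\varphi_z=\pm\ell_z/\kappa$.

Take an independent copy $(\tilde Z_i)$ of the sample, and put $\tilde T_\omega=\sum_{i\notin J}\psi_\omega(\tilde Z_i)^2$. The conditional mean of $\pi(W\tilde T)$ is at most $n\sigma^2$. By Jensen's inequality, it suffices to bound the exponential moment of the supremum of
$$\beta\sum_i\big[\varphi_{Z_i}(\psi_i(Z_i)-\theta)-\varphi_{\tilde Z_i}(\psi_i(\tilde Z_i)-\theta)\big]-8\beta^2\big(\pi(W(T+\tilde T))+2n\theta^2\big).\tag{12}$$

The functions $\psi_i$ depend on the sample, so we enlarge their class before symmetrizing. Give each data index $j$ of a pattern a fair bit that selects $Z_j$ or $\tilde Z_j$ for insertion. Call the resulting law $\bar\pi$. Use it in place of $\pi$ in (12) and in the definition of $\psi_i$, and let $W$ range over
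$$\mathcal K=\{W\ge0:\ \bar\pi W\le1,\ \bar\pi W^2\le2^me^{4\kappa^2m}\}.$$
Every original weight is represented in $\mathcal K$: multiply it by $2^{\#\rm data}$ when all bits select the original sample, and by $0$ otherwise.

The class $\mathcal K$ does not depend on either sample, and it is invariant under flipping the bit of any index. Exchanging $Z_i$ with $\tilde Z_i$ while flipping bit $i$ negates the $i$th summand of (12) and preserves everything else. We may therefore insert independent signs $\xi_i$ in the sum without changing the law of the supremum. That supremum is at most $\Sigma+\tilde\Sigma$, where
$$\Sigma=\sup_{W\in\mathcal K,\ \theta}\Big\{\beta\sum_i\xi_i\varphi_{Z_i}(\psi_i(Z_i)-\theta)-8\beta^2\big(\bar\pi(WT)+n\theta^2\big)\Big\}$$
and $\tilde\Sigma$ has the same law. Thus $\mathbb Ee^{\Sigma+\tilde\Sigma}\le\mathbb Ee^{2\Sigma}$.

Condition on both samples. Lemma 12 removes the functions $\varphi_{Z_i}$, after which the suprema over $W$ and $\theta$ separate. Using $e^{x+y}\le(e^{2x}+e^{2y})/2$, we obtain
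$$\mathbb E_\xi e^{2\Sigma}\le\frac12\,\mathbb E_\xi\exp\sup_{W\in\mathcal K}\bar\pi(WX')+\frac12\,\mathbb E_\xi\exp\frac{(\sum_i\xi_i)^2}{8n},$$
where
$$X'_\omega=4\beta\sum_i\xi_ia_i\psi_\omega(Z_i)-32\beta^2T_\omega .$$
Since $a_i\le2\cdot\mathbf 1\{i\notin J\}$, we have $\mathbb E_\xi e^{X'_\omega}\le1$. Lemma 11 bounds the first expectation by $2^{m+1}e^{4\kappa^2m+1}$. The second is at most $(3/4)^{-1/2}$, because $n^{-1/2}\sum_i\xi_i$ is $1$-sub-Gaussian. As $\kappa\le\Gamma$, the claim follows.

**Step 6: conclusion.** Let $Y=\max\{Y_1,(Y_2-C_1m)_+\}$, so that $\mathbb Ee^Y\le4+2$. The definition of $Y_2$, with (7) and (11), gives
$$|D(\theta_l)|\le C\lambda(n\sigma^2+K_1)+\frac{\kappa^2(C_1m+Y)}{\lambda}.$$
Insert this in (10), and bound $\sigma^2$ by (6). ∎

## B.4 Proof of Proposition 6

**Lemma 14.** *Let $g:\mathcal Z\to[0,1]$ have variance $\sigma^2$ under $P$, and form $\hat H$ from $b$ independent samples. For $|\lambda|$ at most a constant depending on $\Gamma$,*
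$$\mathbb E\exp\big(\lambda b(\hat H(g)-H(g))\big)\le\exp(C\lambda^2b\sigma^2+C\kappa^2).$$

*Proof.* Subtract $Pg$ from $g$, and let $\hat P$ be the empirical law. With the population minimizer $\theta$ of Lemma 10,
$$\hat H(g)-H(g)\le(\hat P-P)\big(g+\ell(g-\theta)\big).$$
The function on the right is bounded by $C$ and has second moment at most $C\sigma^2$. So (4) settles the case $\lambda\ge0$.

For $\lambda<0$, let $v$ attain $H(g)$, and let $\hat\theta$ be the empirical minimizer. Then $\hat H(g)\ge\hat P(vg)-\hat\theta(\hat Pv-1)$ and $|\hat\theta|\le2\Gamma\hat P|g|$. Therefore
$$H(g)-\hat H(g)\le(P-\hat P)(vg)+2\Gamma\big|(\hat P-P)(\sigma v)\big|+2\Gamma\big|(\hat P-P)(\kappa|g|)\big|.$$
Apply Hölder's inequality to the three terms. The first is controlled by (4). The functions $\sigma v$ and $\kappa|g|$ are bounded by $C$ and have variance at most $\kappa^2\sigma^2$. Each remaining factor is thus a power of some $\mathbb Ee^{|X|}$, where $\mathbb EX^2\le u$ and $\mathbb Ee^{\pm2X}\le e^u$ with $u=C\lambda^2b\kappa^2\sigma^2$. By Cauchy–Schwarz,
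$$\mathbb Ee^{|X|}\le1+\mathbb E\big[|X|e^{|X|}\big]\le1+\sqrt{2ue^u}\le\exp(u/2+\sqrt{2u}).$$
Finally, $u+\sqrt u\le C(\lambda^2b\sigma^2+\kappa^2)$. ∎

Define $V_m=\phi$ and $V_{j-1}(y)=H(V_j(y,\cdot))$. Backward induction gives $R=V_0$. Near-maximizers can be chosen measurably from a countable $L^1(P)$-dense subset of $\mathcal V$.

Fix a sign $s\in\{-1,1\}$, and put $\varphi(u)=u+s\alpha u(1-u)$. This is a nondecreasing $2$-Lipschitz map of $[0,1]$ to itself. For $Q\in\mathcal P$ and $g$ with values in $[0,1]$,
$$Q(\varphi\circ g)=\varphi(Qg)-s\alpha\operatorname{Var}_Qg,\qquad\operatorname{Var}_Qg\ge\operatorname{Var}_Pg/\Gamma .$$
Taking suprema over $Q$ gives
$$s\big[H(\varphi\circ g)-\varphi(H(g))\big]\le-\alpha\operatorname{Var}_Pg/\Gamma.\tag{13}$$

Set $A_j=\varphi\circ V_j$ and $e_j(y)=s[\hat H_j(A_j(y,\cdot))-A_{j-1}(y)]$. Let $\lambda$ be a sufficiently small constant multiple of $\alpha$. Since $\operatorname{Var}_P(\varphi\circ g)\le4\operatorname{Var}_Pg$, the negative term in (13) absorbs the variance term in Lemma 14. For every fixed $y$ we get
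$$\mathbb Ee^{\lambda b\,e_j(y)}\le e^{C\kappa^2}.\tag{14}$$

Let $d_j=s(\hat V_j-A_j)$, so that $d_m\le0$. Choose weights $w(y)$ on block $j$ attaining $\hat H_j(\hat V_j(y,\cdot))$ if $s=1$, and $\hat H_j(A_j(y,\cdot))$ if $s=-1$. Writing $Z_{j,i}$ for the points of that block,
$$d_{j-1}(y)\le e_j(y)+\frac1b\sum_iw_i(y)\,d_j(y,Z_{j,i}).$$
Iterating gives $d_0\le\pi(W\sum_je_j)$. Here $\pi$ is uniform on index paths in $[b]^m$, and $W$ is the product of the chosen weights along the path. We have $\pi W=1$ and $\pi W^2\le(1+\kappa^2)^m$.

Along a fixed index path, the argument of $e_j$ involves only earlier blocks. Successive conditioning in (14) gives $\mathbb E\,\pi\exp(\lambda b\sum_je_j)\le e^{C\kappa^2m}$. By Markov's inequality and Lemma 11, with probability at least $1-\delta/2$,
$$d_0\le\frac{C(\kappa^2m+\log(2/\delta))}{\alpha b}\le\frac{C\varepsilon^2}{\alpha}.$$
Since $|A_0-R|\le\alpha R$, a union bound over the two signs completes the proof. ∎

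## B.5 Proof of Theorem 7

If $\sqrt R\ge\varepsilon$, apply Proposition 5 or 6 with $\alpha=\varepsilon/\sqrt R$. Then
$$|\sqrt{\hat R}-\sqrt R|\le|\hat R-R|/\sqrt R\le2C\varepsilon.$$
Otherwise take $\alpha=1$, which gives $|\sqrt{\hat R}-\sqrt R|\le|\hat R-R|^{1/2}\le\sqrt{2C}\,\varepsilon$. The theorem follows with $C_\Gamma=\max\{2C,\sqrt{2C}\}$. ∎

## B.6 Proof of Theorem 8

The shift will select one of exponentially many rare events, and a valid bound must allow for all of them. The final step is the standard mixture argument of Le Cam and Ingster.

**The instance.** Write $U=1+\kappa_+$ and $L=1-\kappa_-$, and put
$$p=\frac{\kappa_-}{2\kappa_++\kappa_-}\ge\frac1{3\Gamma},\qquad\rho=p\kappa_+=\frac{(1-p)\kappa_-}{2}\ge\frac{\kappa}{3\Gamma^2}.$$
Let $m_1=\lfloor m/2\rfloor$, $m_2=m-m_1$ and $N=\lceil\frac12e^{m_1\rho^2/8}\rceil$. Assume $r\le1/(60\Gamma)$, and define $x$ and $q$ by
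$$1-(1-x)^{m_2}=r,\qquad x=Upq.$$
Then $r\le m_2x\le2r$ and $q\le1/10$. Put $\zeta=\min\{4,c_1\varepsilon/\sqrt r\}$ and $q'=(1+\zeta)q\le1/2$, with $c_1$ chosen below.

A sample is a triple $(S,A,B)$. Under $P_0$, the bit $S$ is Bernoulli$(p)$, and $A$ is uniform on $\{-1,1\}^N$, independently of $(S,B)$. If $S=0$, then $B=0\in\{0,1\}^N$. If $S=1$, the coordinates of $B$ are independent Bernoulli$(q)$. For $j\in[N]$, the law $P_j$ replaces $q$ by $q'$ in coordinate $j$.

The rule finds the coordinate $\hat\jmath$ of $A$ with the largest sum over the first $m_1$ samples, breaking ties by index. It raises an alarm if one of the last $m_2$ samples has $B_{\hat\jmath}=1$. Take $\tau=0$ and $h(x^{\rm CF})=\eta$. The rule lowers the score slightly on an alarm and otherwise keeps it. Thus $\phi$ is the indicator of an alarm.

**Worst-case rates.** Let $v_j=U$ on $\{S=1\}$ and $v_j=1-\kappa_-(1-A_j)/2$ on $\{S=0\}$. This density is admissible under each of $P_0,\dots,P_N$. It multiplies the probability of every event $\{B_l=1\}$ by $U$. No drift can make the conditional probability of such an event larger, so $R(P_0)=r$ in both models.

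Under $v_jP_j$, the coordinate $A_j$ has mean $\rho$ and the others have mean $0$. Hoeffding's inequality gives $\mathbb P(\hat\jmath\ne j)\le(N-1)e^{-m_1\rho^2/8}\le1/2$. The conditional alarm probability is $r$ when $\hat\jmath\ne j$. When $\hat\jmath=j$, it is larger by
$$(1-x)^{m_2}-(1-(1+\zeta)x)^{m_2}\ge\zeta m_2x\,(1-5m_2x)\ge\zeta r/2 .$$
Hence $R(P_j)\ge r+\zeta r/4$ in both models. By validity, the event $E=\{\hat r<r+\zeta r/4\}$ has $P_j^n(E)\le\delta$ for every $j\ge1$.

**Indistinguishability.** Both $\chi^2(P_j\|P_0)$ and $\chi^2(P_0\|P_j)$ are at most $\chi:=2p\zeta^2q\le8\zeta^2r/m$. Put $\Lambda=\log(2/\delta)$, so that $n\chi\le8c_1^2(\kappa^2m+\Lambda)$. Our choice of $N$ ensures $\kappa^2m\le C(1+\log N)$. We can therefore choose $c_1>0$, depending only on $\Gamma$, so that
$$n\chi\le\tfrac13\max\{\log N,\Lambda\}.$$

Suppose first that $\log N\ge\Lambda$, so $N\ge8$. For distinct $j,l$, the product of the likelihood ratios of $P_j$ and $P_l$ has mean $1$ under $P_0$, by conditional independence given $S$. The mixture $\bar P=\frac1N\sum_jP_j^n$ thus satisfies
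$$\chi^2(\bar P\|P_0^n)\le e^{n\chi}/N\le N^{-2/3}\le1/4.$$
Its total variation distance from $P_0^n$ is at most $1/4$, and so $P_0^n(E)\le\delta+1/4\le1/2$.

If instead $\log N<\Lambda$, Cauchy–Schwarz gives
$$P_0^n(E)\le\big(P_1^n(E)\,e^{n\chi}\big)^{1/2}\le\big(\delta(2/\delta)^{1/3}\big)^{1/2}\le2^{-1/2}.$$
In both cases $P_0^n(E^c)\ge1/4$. Since $\zeta r/4=\min\{r,c_1\varepsilon\sqrt r/4\}$, the theorem holds with $c_\Gamma=\min\{c_1/4,1/(60\Gamma)\}$. ∎

## B.7 Proof of Corollary 9

Theorem 7 and a union bound give $R(x)\le r_u(x)\le(\sqrt{R(x)}+2C_\Gamma\varepsilon_{\mathcal A})^2$ for all $x\in\mathcal A$, with probability at least $1-\delta$. Claims 1 and 2 follow.

For the calibration size, $R\le(1-\beta)\gamma$ implies $\sqrt R\le(1-\beta/2)\sqrt\gamma$. So $\varepsilon\le\beta\sqrt\gamma/(4C_\Gamma)$ suffices. Conversely, apply Theorem 8 with $r=(1-\beta)\gamma$, which exceeds $\beta\gamma$. If $c_\Gamma\varepsilon\sqrt r>\beta\gamma$, every valid bound exceeds $\gamma$ with probability at least $1/4>\delta$. Hence $\varepsilon\le C\beta\sqrt\gamma$ is necessary. Substituting (1) gives the stated order of $n$. ∎
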